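# Reconstructing a Graph from Path Traces of Any Length

Claude

*Autonomous unpublished manuscript*

*Abstract*—The $k$-traces of a graph are the unordered vertex sets of its $k$-vertex paths. Gripon and Rabbat gave local conditions for recovering a graph from its 3-traces and asked about longer traces. We give such conditions for every $k$. Call $w$ a distinct neighbor of $u$ relative to $v$ if $w\ne v$ is adjacent to $u$ and not to $v$. If each vertex has $k-1$ distinct neighbors relative to every non-neighbor, and $2k/3-1$ relative to every neighbor, then no other graph has the same $k$-traces. The value $k-1$ is optimal for every $k\ge6$. If it is raised to $\lfloor 3k/2\rfloor-2$ and nothing is assumed about neighbors, we obtain a necessary and sufficient condition for uniqueness. In both cases the graph can be recovered in polynomial time for fixed $k$. Finally, we show that the largest trace size which determines a random graph $\mathcal G_{n,p}$ is $(1+o(1))(1-p)n$, from the connectivity threshold up to $1-p\gg(\ln n)/n$.

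## I. INTRODUCTION

In many networks one can observe which nodes took part in a transmission, but not the order in which they did so. The resulting inference problem was studied by Rabbat, Figueiredo and Nowak [1] under a random walk model. Gripon and Rabbat [2] posed its combinatorial form: recover a graph from the vertex sets, or *traces*, of its $k$-vertex paths. For $k=3$ they characterized the edges and non-edges that a co-occurrence algorithm identifies correctly. In particular, an edge is found if one of its ends has a neighbor that the other lacks, and a non-edge is found if both ends do. They left longer traces open.

How different must the neighborhoods be for traces of size $k$ to determine the graph? We show that $k-1$ distinct neighbors on each side of every non-edge, and $2k/3-1$ on each side of every edge, suffice. The first number cannot be lowered when $k\ge6$. Uniqueness holds among all graphs, with no assumption on the competing graph and no restriction on $k$ in terms of the number of vertices. For random graphs we locate the threshold for exact recovery in both the density and the trace size.

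The closest later work concerns *connected $k$-sets*, which coincide with traces when $k=3$. Bastide et al. [3] reduced that case to 2-SAT, and Qi [4] characterized the graphs that are determined by their connected triples. For larger $k$, Kluk, La and Piecyk [5] treated graphs known to be triangle-free or of bounded degree, and [3] found a threshold at $k=n/2+O(\sqrt{n\log n})$ for $\mathcal G_{n,1/2}$. Like [3], we work with the set of non-neighbors of a vertex. For $k\ge4$, however, the two problems differ. A vertex attached to a connected set always creates a new connected $k$-set, while a vertex attached to the middle of a path may create no new trace. Most of our work goes into excluding such hidden edges. We know of no earlier exact recovery conditions for traces with $k\ge4$.

Section II states the problem and gives the extremal example. Section III presents a simple algorithm. Section IV proves the main theorems, Section V treats random graphs, and Section VI lists what remains open.

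## II. GRAPHS WITH THE SAME TRACES

Graphs are simple, undirected and labelled, and are finite unless stated otherwise. A *$j$-path* is a path with $j$ distinct vertices, not necessarily induced. We write $\mathcal T_k(G)$ for the family of vertex sets of $k$-paths of $G$, and call its members *traces*. Throughout, $k\ge3$, $V$ is the vertex set, $n=|V|$, and $\delta$ denotes minimum degree.

### A. Problem Statement

A graph $H$ on $V$ is *consistent* with $G$ if $\mathcal T_k(H)=\mathcal T_k(G)$. We say that $G$ is *determined* if no other graph is consistent with it. Adjacency refers to $G$ unless $H$ is mentioned. Put
$$X_v=V\setminus(N_G(v)\cup\{v\}),\qquad \rho(u,v)=|N_G(u)\cap X_v|.$$

**Definition 1.** A pair $u\neq v$ has *$r$ distinct neighbors* if $\rho(u,v)\ge r$ and $\rho(v,u)\ge r$.

For non-adjacent pairs and $r=1$ this is the distinct neighbors property of [2]. All non-adjacent pairs have $r$ distinct neighbors exactly when every nonempty $G[X_v]$ has minimum degree at least $r$.

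**Lemma 1.** *Let $H$ be consistent with $G$, and let $v\in V$.*

(a) *No path of $H[X_v\cup\{v\}]$ with at least $k$ vertices contains $v$.*

(b) *No path of $G$ with at least $k$ vertices contains $v$ and avoids $N_H(v)$.*

*Proof:* Otherwise a $k$-vertex subpath through $v$ gives a trace in which $v$ is isolated in the other graph. ∎

Besides Menger's theorem, we use three classical facts about a graph $J$ on $N\ge3$ vertices.

- **Pósa's theorem [6].** If $\delta(J)\ge(N+a)/2$, then any $a$ disjoint edges lie on a Hamilton cycle. The case $a=0$ is Dirac's theorem.
- **The closure lemma [7].** Suppose the degrees of $y$ and $z$ sum to at least $N+1$. If $J+yz$ has a Hamilton path between two given vertices, then so does $J$.
- **The Chvátal–Erdős theorem [8].** If $J$ is $s$-connected and has no independent set of size $s+2$, then it has a Hamilton path.

### B. An Extremal Example

**Proposition 1.** *For every $k\ge5$ there is a graph that is not determined, although its non-adjacent pairs have $k-2$ distinct neighbors and its adjacent pairs have $k-3$.*

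*Proof:* Let $J$ be the hypercube on $\mathbb F_2^{k-1}$ with generators $e_1,\dots,e_{k-1}$, and let $G$ be its complement. Then $\rho(u,v)=|N_J(v)\setminus(N_J(u)\cup\{u\})|$. The stated bounds hold because $J$ is $(k-1)$-regular and contains neither a triangle nor $K_{2,3}$.

The graph $G$ has no independent triple. By the Chvátal–Erdős theorem, a $k$-set fails to be a trace exactly when it is disconnected in $G$, that is, when it carries a spanning complete bipartite subgraph of $J$. As $k\ge5$, this subgraph is a star. The non-traces are therefore the closed neighborhoods of $J$.

Let $J'\ne J$ be the hypercube with generators $e_1,e_1+e_2,\dots,e_1+e_{k-1}$. The closed neighborhood of $x$ in $J'$ is that of $x+e_1$ in $J$. So the complement of $J'$ is consistent with $G$. ∎

That different graphs can share their closed neighborhoods is a known phenomenon; see [9].

## III. A RECONSTRUCTION ALGORITHM

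The algorithm discards sequences of distinct vertices that cannot be paths.

**Stage 1:** Reject every sequence of length $k$ whose vertex set is not a trace. Then, for $i=k-1,\dots,2$, reject $(v_1,\dots,v_i)$ if there is a trace $T$ such that $T\cap\{v_1,\dots,v_i\}=\{v_i\}$ and $(v_1,\dots,v_i,w)$ is rejected for all $w\in T\setminus\{v_i\}$.

**Stage 2:** Return the graph $\widehat G$ of all pairs $uv$ for which neither $(u,v)$ nor $(v,u)$ is rejected.

**Proposition 2.** *We always have $G\subseteq\widehat G$. If all non-adjacent pairs have $2k-4$ distinct neighbors, then $\widehat G=G$.*

*Proof:* Every vertex of a trace has a neighbor in that trace. By downward induction, no path of $G$ is rejected.

Now let $\delta(G[X_v])\ge2k-4$. We claim that every $(v,v_2,\dots,v_i)$ with $v_2,\dots,v_i\in X_v$ is rejected. This is clear for $i=k$. For $i<k$, deleting $v_2,\dots,v_{i-1}$ from $G[X_v]$ leaves minimum degree at least $k-1$. Hence $v_i$ starts a $k$-path there, and its trace serves as $T$ by induction. The case $i=2$ gives the result. ∎

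### A. Computational Complexity

There are $O(n^{k-1})$ sequences of length less than $k$, and each is tested against each trace. The algorithm thus takes $O(kn^{k-1}(n+|\mathcal T_k(G)|))$ table operations. Section IV-C gives a slower polynomial algorithm that works down to the optimal bound.

## IV. CONDITIONS FOR RECONSTRUCTION FOR EVERY $k$

Fix a graph $H$ consistent with $G$. Let
$$F_v=N_H(v)\cap X_v,\qquad t=\lfloor(k-2)/3\rfloor,$$
so that $k\ge3t+2$. We call the members of $F_v$ the *false neighbors* of $v$. We first show that no vertex has many false neighbors. We then show that a single false edge forces $H$ to omit many true edges at some vertex. The main proof shows that these two facts are incompatible.

### A. Preliminaries

The first lemma is Dirac's longest path argument.

**Lemma 2.** (a) *If a path $P$ has at most $k-1$ vertices and both ends have at least $(k-1)/2$ neighbors on $P$, then every vertex of $P$ is an end of a path with the same vertex set.*

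(b) *Let $J$ be connected with $\delta(J)\ge(k-1)/2$. If some vertex lies on no $k$-path, then $J$ has at most $k-1$ vertices and has a Hamilton path.*

*Proof:* (a) Let $P=p_1\dots p_m$, where we may assume $m\ge3$. The subsets $\{i:p_1\sim p_{i+1}\}$ and $\{i:p_i\sim p_m\}$ of $\{1,\dots,m-1\}$ have total size at least $m$. They therefore meet, which gives a cycle on $V(P)$.

(b) Apply (a) to a longest path through that vertex. No vertex of this path can have a neighbor outside it, so it spans $J$. ∎

**Lemma 3.** *Let $v\in V$.*

(a) *For each trace $Q\subseteq X_v$, there are at most $t$ disjoint paths from $F_v$ to $Q$ in $H[X_v]$. In particular, $|Q\cap F_v|\le t$.*

(b) *If $Q_1,Q_2\subseteq X_v$ are traces and both $Q_1\setminus Q_2$ and $Q_2\setminus Q_1$ meet $F_v$, then $|Q_1\cap Q_2|\ge2$.*

*Proof:* (a) Order $Q$ as a path $q_1\dots q_k$ of $H$. Take $r\ge1$ disjoint paths from $F_v$, stopped at their first vertices in $Q$, say at positions $i_1<\dots<i_r$. We apply Lemma 1(a) repeatedly.

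Going from $v$ to $q_{i_1}$ and on to $q_k$ gives a path with at least $k-i_1+2$ vertices, so $i_1\ge3$. Symmetrically, $i_r\le k-2$. Replacing the part of $Q$ strictly between $q_{i_j}$ and $q_{i_{j+1}}$ by the detour through $v$ shows that $i_{j+1}-i_j\ge3$. Hence $3r\le k-2$.

(b) Suppose $|Q_1\cap Q_2|\le1$, and choose $f_i\in F_v\cap(Q_i\setminus Q_{3-i})$. Split an $H$-path on $Q_i$ into two subpaths $A_i,B_i$ that both start at $f_i$, with the common vertex of $Q_1$ and $Q_2$, if any, in $B_i$. Joining $A_1$ to $B_2$ through $v$, and $A_2$ to $B_1$ through $v$, gives two paths whose sizes sum to $2k+4$. This contradicts Lemma 1(a). ∎

**Lemma 4.** *Suppose $\delta(G[X_v])\ge k-1$.*

(a) *A path of $G[X_v]$ with at most $k$ vertices contains at most $t$ vertices of $F_v$.*

(b) *$|F_v|\le2t$.*

*Proof:* Write $X=X_v$ and $F=F_v$. A path as in (a) extends greedily to a $k$-path in $G[X]$, so (a) follows from Lemma 3(a).

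For (b), suppose $|F|\ge2t+1$. Choose a trace $Q\subseteq X$ that meets $F$; thus $t\ge1$. By Lemma 3(a) and Menger's theorem, some $S\subseteq X$ with $|S|\le t$ meets all paths from $F$ to $Q$ in $H[X]$. Let $\mathcal C$ be the family of components of $G[X\setminus S]$ that meet $F$. Each has minimum degree at least
$$k-1-t\ge\max\{2t+1,\;k/2\}.\tag{1}$$

*Step 1: each $C\in\mathcal C$ has $k-t\le|C|\le k-1$.* The lower bound follows from (1). If $|C|\ge k$, Lemma 2(b) gives a trace $Q'\subseteq C$ that meets $F$. It is connected in $H$ and avoids $S$, so it is disjoint from $Q$. This contradicts Lemma 3(b).

In particular, $G[C]$ has a Hamilton cycle by Dirac's theorem, and $|C\cap F|\le t$ by (a).

*Step 2: completing $C$ to a trace.* Let $a=k-|C|$, so $1\le a\le t$. Every vertex of $C$ has at least $a$ neighbors in $S$. We choose $a$ disjoint paths $csc'$ with $c,c'\in C$ and $s\in S$.

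After $i<a$ choices, each of the $k-a-2i$ unused vertices of $C$ has an unused neighbor in $S$. There are at most $t-i$ unused vertices in $S$, and $k-a-2i>t-i$. So two unused vertices of $C$ share such a neighbor, and the next choice is possible.

Add the $a$ pairs $cc'$ to $G[C]$ as edges. By (1) and Pósa's theorem, they lie on a Hamilton cycle. Replacing each $cc'$ by $csc'$ gives a trace $Q_C$ with $C\subseteq Q_C\subseteq C\cup S$. The vertices of $Q_C\cap S$ can be matched to distinct neighbors in $C$. By Lemma 3(b), any two of the traces $Q_C$ share at least two vertices of $S$.

*Step 3: $|\mathcal C|\le2$.* Suppose $C_1,C_2,C_3\in\mathcal C$ are distinct. Choose distinct $s_i\in Q_{C_i}\cap Q_{C_3}$ for $i=1,2$, with distinct neighbors $c_i\in C_3$. By (1), $G[C_3]$ contains disjoint $t$-paths starting at $c_1$ and $c_2$.

Traverse all of $C_i$, then $s_i$, then the path from $c_i$. This gives two disjoint paths with at least $k$ vertices. Their first $k$ vertices form disjoint traces that meet $F$, contrary to Lemma 3(b).

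*Step 4: two components.* Since $|F|\ge2t+1$, we must have $\mathcal C=\{C_1,C_2\}$, say with $|C_1\cap F|\ge|C_2\cap F|$. Choose $s\in S$ with neighbors $c_1\in C_1$ and $c_2\in C_2$. At least $t+2$ vertices of $F$ lie in $C_1\cup C_2\cup\{s\}$. Hence $h=|F\cap(C_1\cup\{s\})|$ is at least $(t+2)/2$. Also $h\le t$ by (a), so $t\ge2$. Choose $Z\subseteq C_2\cap F$ with $|Z|=t+1-h\le t/2$.

A vertex of $C_1$ is non-adjacent to at most $t-1$ other vertices of $C_1$. Thus any $2t$ vertices of $C_1$ span a cycle, by Dirac's theorem. This gives a $2t$-path in $C_1$ that contains $C_1\cap F$ and ends at $c_1$.

Two non-adjacent vertices of $C_2$ have at least $2(k-1-t)-(k-3)\ge t+3$ common neighbors in $C_2$. List $c_2$ followed by $Z\setminus\{c_2\}$, and insert unused common neighbors where needed. This gives a path from $c_2$ that contains $Z$ and has at most $2|Z|+1\le t+1$ vertices.

Joining the two paths through $s$ gives a path with at most $3t+2\le k$ vertices, at least $t+1$ of them in $F$. This contradicts (a). ∎

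**Lemma 5.** *Suppose $\delta(G[X_v])\ge k-1$ and $F_v\ne\emptyset$. Then there are a vertex $x\in X_v$ with $\rho(x,v)\le3(k-2)/2$ and a set $C\ni x$, disjoint from $N_H(x)$, such that $G[C]$ has a Hamilton path and $\delta(G[C])\ge(k-1)/2$.*

*Proof:* Write $X=X_v$. Suppose first that some $x\in X$ has degree at most $(k-2)/2$ in $H[X]$. Let $C$ be the component of $x$ in $G[X\setminus N_H(x)]$. Its minimum degree is at least $k/2$. By Lemmas 1(b) and 2(b), it has a Hamilton path and at most $k-1$ vertices. Hence $\rho(x,v)\le(k-2)+(k-2)/2$, as required.

Now suppose $\delta(H[X])\ge(k-1)/2$, and fix $u\in F_v$. By Lemma 1(a), paths of $H[X]$ starting at $u$ have at most $k-2$ vertices. Among the longest ones, choose one whose last vertex has an $H$-neighbor $y$ as early on the path as possible. Let $y=z_1,z_2,\dots,z_c$ be its final segment, with vertex set $Z$. Then $2\le c\le k-2$, so $k\ge4$.

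Call $z\in Z\setminus\{y\}$ *terminal* if $H[Z]$ has a Hamilton path from $y$ to $z$. By our choice of path, all neighbors of a terminal vertex in $H[X]$ lie in $Z$. Both $z_2$ and $z_c$ are terminal. Suppose $z_{j-1}$ is terminal, where $3\le j<c$. Then
$$z_1\dots z_{j-1}\,z_c\,z_{c-1}\dots z_j$$
is a Hamilton path of $H[Z]+z_{j-1}z_c$. The degrees of $z_{j-1}$ and $z_c$ in $H[Z]$ sum to at least $k-1\ge c+1$. By the closure lemma, $z_j$ is terminal.

All of $Z\setminus\{y\}$ is therefore terminal, so $H$ has no edge between $Z\setminus\{y\}$ and $X\setminus Z$. As $|Z|<k$, no trace inside $X\setminus\{y\}$ contains $z_c$.

Let $K$ be the component of $z_c$ in $G[X\setminus\{y\}]$. It has minimum degree at least $k-2$, and at most $k-1$ vertices by Lemma 2(b). So it is a clique on $k-1$ vertices. The sets $K\cap Z$ and $K\setminus Z$ are nonempty, with no $H$-edge between them. Take $x$ in the smaller set (either one in case of a tie), and let $C$ consist of $x$ and the other set. Then $C$ is a clique with at least $(k+1)/2$ vertices, and $\rho(x,v)\le k-1\le3(k-2)/2$. ∎

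### B. Main Results

**Theorem 1.** *Let $k\ge3$, and suppose that $G$ satisfies at least one of the following:*

i) *every non-adjacent pair has $k-1$ distinct neighbors, and every adjacent pair has $2k/3-1$;*

ii) *every non-adjacent pair has $\lfloor3k/2\rfloor-2$ distinct neighbors.*

*Then every graph consistent with $G$ is a subgraph of $G$.*

*Proof:* Under either condition, all non-adjacent pairs have $k-1$ distinct neighbors. Suppose $H$ is consistent with $G$ and some $F_v$ is nonempty. Take $x$ and $C$ from Lemma 5. Condition ii) contradicts $\rho(x,v)\le3k/2-3$, so assume i).

Let $W=X_x\setminus F_x$. By Lemma 4(b), $|F_x|\le2t$, so every vertex of $W$ has at least $k-1-2t\ge t+1$ neighbors in $W$.

Let $P=p_1\dots p_\ell$ be a longest path of $G[C\cup W]$ that contains all of $C$, chosen with $p_1\in C$ if possible. It contains $x$ and avoids $N_H(x)$, so $\ell\le k-1$ by Lemma 1(b). It also contains at least $(k-1)/2$ neighbors of $x$. Neither these nor $x$ lie in $W$, and so
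$$|V(P)\cap W|\le(k-3)/2.\tag{2}$$
Call a vertex of $V(P)\cap W$ *closed* if all its neighbors in $W$ lie on $P$. We claim that at least $t+1$ vertices are closed.

Suppose first that some path with vertex set $V(P)$ has both ends in $C$. By Lemma 2(a) and the maximality of $P$, no vertex of $P$ has a neighbor in $W\setminus V(P)$. Let $w\in C$ be a neighbor of $x$. Since $\rho(w,x)\ge2k/3-1>2t$, it has a neighbor in $W$. Thus $V(P)\cap W$ is a nonempty union of components of $G[W]$, and the claim follows.

Otherwise, by the choice of $p_1$, every path with vertex set $V(P)$ that starts at $p_1$ ends outside $C$. Its last vertex then lies in $W$, and is closed by maximality. In particular, $p_\ell$ has at least $t+1$ neighbors $p_i$ on $P$. For each of them, the Pósa rotation $p_1\dots p_i\,p_\ell\,p_{\ell-1}\dots p_{i+1}$ shows that $p_{i+1}$ is closed. This proves the claim.

By (2), a closed vertex has at most $(k-5)/2$ neighbors in $W$, and hence at least $(k+3)/2$ in $F_x$. Any two closed vertices therefore have at least $k+3-2t>t+1$ common neighbors in $F_x$. Given closed vertices $z_1,\dots,z_{t+1}$, we can greedily choose distinct $f_1,\dots,f_{t+1}\in F_x$ so that
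$$z_1f_1z_2f_2\dots z_{t+1}f_{t+1}$$
is a path of $G[X_x]$. It has $2t+2\le k$ vertices, which contradicts Lemma 4(a). ∎

Theorem 1 excludes false edges. It remains to decide which true edges a consistent graph may omit.

**Definition 2.** An edge is *essential* if there is a trace $T$ such that every Hamilton path of $G[T]$ uses it.

**Theorem 2.** *Let $G$ satisfy i) or ii). An edge belongs to every consistent graph if and only if it is essential, and $G$ is determined if and only if all its edges are essential. Every edge $uv$ with $\rho(u,v)\ge1$ is essential. In particular, every graph satisfying i) is determined.*

*Proof:* If $e$ is not essential, then $G-e$ is consistent with $G$. If a trace $T$ shows that $e$ is essential, then a consistent graph $H$ has a Hamilton path on $T$. This path lies in $G$ by Theorem 1, so it uses $e$.

If $\rho(u,v)\ge1$, extend the edge $vu$ greedily by $k-2$ vertices of $X_v$. In the resulting trace, $u$ is the only neighbor of $v$, so $uv$ is essential. ∎

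Thus, under ii), the unique neighbor property of [2] certifies an edge for every $k$. Since $k-3\ge2k/3-1$ for $k\ge6$, Proposition 1 shows that $k-1$ cannot be replaced by $k-2$ in i) for any $k\ge6$.

### C. Recovery in Polynomial Time

**Corollary 1.** *For each fixed $k$, there is a polynomial-time algorithm that recovers every graph satisfying i) or ii) from $V$ and its $k$-traces.*

*Proof:* Say that $U\supseteq\{u,v\}$ *refutes* $uv$ if no graph on $U$ with trace family $\{T\in\mathcal T_k(G):T\subseteq U\}$ contains $uv$. Edges are never refuted, since $G[U]$ is such a graph. It suffices to find $r=r(k)$ such that every non-edge is refuted by a set of size at most $r$, for we can then test all these sets.

The proof of Theorem 1 also applies to infinite graphs. The longest paths it selects have fewer than $k$ vertices, and Menger's theorem for finitely many paths holds in infinite graphs.

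Use a first-order language with relations $G,H$, constants $u,v$, and function symbols that select the distinct neighbors required by the chosen condition. Finitely many universal sentences say that $G$ and $H$ are graphs with the same traces, that the functions witness the condition in $G$, and that $uv\in H\setminus G$. By Theorem 1 they have no model. By Herbrand's theorem, some finite set of their variable-free instances has no model. Let $r$ be the number of terms in these instances, counting subterms and $u,v$.

Given $G$ and a non-edge $uv$, interpret the functions in $G$, and let $U$ be the set of values of these terms. If $U$ did not refute $uv$, a graph on $U$ witnessing this, extended by isolated vertices, would satisfy all the instances. So $U$ refutes $uv$. Take the larger $r$ over the two conditions. ∎

## V. EXACT RECOVERY IN RANDOM GRAPHS

Random graphs are determined by traces far longer than their degrees. Below, "with high probability" means with probability tending to 1 as $n\to\infty$.

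**Theorem 3.** *Fix $0<\varepsilon<1$. Let $G\sim\mathcal G_{n,p}$, where $q=1-p$ satisfies $nq/\ln n\to\infty$. With high probability, the following hold for all $k$ simultaneously.*

(a) *If $3\le k\le(1-\varepsilon)nq$, then $G$ is determined if and only if it has at most one isolated vertex.*

(b) *If $(1+\varepsilon)nq\le k\le n$, then every $k$-set is a trace, so $G$ is not determined.*

### A. Excluding False Edges

Call $G$ *$b$-joined* if there is an edge between any two disjoint sets of $b$ vertices. Let $Y(U)$ be the vertex set of a largest component of $G[U]$, and put $Y_v=Y(X_v)$. As before, $H$ is any graph consistent with $G$.

**Lemma 6.** *If $G$ is $b$-joined and $|U|\ge k+8b$, then $|Y(U)|\ge|U|-4b$, every vertex of $Y(U)$ starts a $k$-path in $G[Y(U)]$, and $H[Y(U)]$ is connected.*

*Proof:* We use the depth-first search argument of [10]. At some moment of a search of $G[U]$, the sets of finished and unvisited vertices have equal size. No edge joins them, so the stack is a path with more than $|U|-2b$ vertices. An edge between its first $b$ and last $b$ vertices gives a cycle with more than $|U|-4b$ vertices. This cycle lies in $Y(U)$.

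Each vertex of $Y(U)$ starts a path that reaches the cycle and then covers it. The successive $k$-vertex segments of this path overlap, and each is connected in $H$. ∎

**Lemma 7.** *Let $G$ be $b$-joined, let $d\ge2$ be an integer, and let $m=|X_v|$. If*
$$k\le m-3m(1+\ln d)/d-30bd,$$
*then $v$ has no $H$-neighbor in $Y_v$.*

*Proof:* Write $Y=Y_v$. We first show that fewer than $5bd$ vertices have degree less than $d$ in $H[Y]$. Otherwise $5b$ of them form an $H$-independent set $A$. The set $U=Y\setminus N_H(A)$ contains $A$ and has size at least $m-4b-5bd\ge k+8b$. By Lemma 6, some vertex of $A$ lies in a trace inside $U$. It has no $H$-neighbor there, which is impossible.

Next we use the standard construction of a dominating set [11]. Select each vertex of $Y$ with probability $(\ln d)/d$, and add the vertices left undominated in $H[Y]$. The expected size is at most $m(1+\ln d)/d+5bd$.

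In a connected graph, the number of components of a disconnected dominating set can be reduced by adding at most two vertices. So $H[Y]$ has a connected dominating set $R$ with $|R|\le3m(1+\ln d)/d+15bd$.

Suppose $u\in Y$ is an $H$-neighbor of $v$, and add $u$ to $R$, which stays connected. We still have $|Y\setminus R|\ge k+8b$, so $Y\setminus R$ contains a trace. Order it as a path of $H$. Its first vertex has an $H$-neighbor in $R$, so it extends through $R$ to $u$ and then to $v$. This contradicts Lemma 1(a). ∎

### B. Proof of Theorem 3

Joining two isolated vertices creates no trace, which proves necessity in (a). If $np<0.9\ln n$, there are at least two isolated vertices with high probability, and (b) is vacuous. Passing to subsequences, we may assume $np\ge0.9\ln n$. Then $npq\to\infty$.

By Chernoff's bound, with high probability $|X_v|=(1+o(1))nq$ for all $v$. Fix $d$ with $3(1+\ln d)/d<\varepsilon/3$, and set $b=\lceil\varepsilon nq/(100d)\rceil$. The probability that $G$ is not $b$-joined is at most
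$$\big((en/b)^2q^b\big)^b=\big(O(q^{b-2})\big)^b=o(1),$$
since $pb\to\infty$. So with high probability Lemma 7 applies to every $v$ and every $k\le(1-\varepsilon)nq$.

For (b), every $k$-set induces minimum degree at least $\varepsilon nq/2\ge3b$. Being $b$-joined, this subgraph is $2b$-connected and has no independent set of size $2b$. It has a Hamilton path by the Chvátal–Erdős theorem. Hence $K_n\ne G$ is consistent with $G$.

For (a), we show that with high probability:

$(*)$ *For all $u\ne v$ that are not both isolated, $u$ has a neighbor in $Y_v$ or $v$ has a neighbor in $Y_u$.*

This suffices. If at most one vertex is isolated, then $(*)$ covers every pair; say $u$ has a neighbor in $Y_v$. If $uv\notin G$, then $u\in Y_v$, and $uv\notin H$ by Lemma 7. Thus $H\subseteq G$. If $uv\in G$, Lemma 6 extends $vu$ into $Y_v$ to give a trace in which $u$ is the only neighbor of $v$. Thus $uv\in H$.

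To prove $(*)$, suppose first that $npq\ge10\ln n$. Fix $u\ne v$ and condition on a value of $X_v$ of size at least $0.9nq$. Then $G[X_v\cup\{u\}]$ is a binomial random graph. It is disconnected with probability at most
$$\sum_{j\ge1}\big(n\,q^{0.45nq}\big)^j=O(n^{-3.5}).$$
By a union bound, all these graphs are connected with high probability. Taking $u\in X_v$ gives $Y_v=X_v$, and $(*)$ follows.

Otherwise $p\to0$ and $0.9\ln n\le np\le11\ln n$. By Lemma 6 with $k=3$, with high probability every set $Y_{uv}=Y(X_u\cap X_v)$ has more than $n/2$ vertices, and so lies in $Y_u\cap Y_v$. Let $D$ be the set of vertices other than $u,v$ that are adjacent to exactly one of them. Its size is binomial with parameters $n-2$ and $2pq$.

If $|Y_{uv}|>n/2$ and $(*)$ fails for $u,v$, then no edge joins $D$ to $Y_{uv}$. Given the edges at $u,v$ and inside $X_u\cap X_v$, this has probability at most $\eta^{|D|}$, where $\eta=q^{n/2}\le n^{-0.45}$. The case $D\neq\emptyset$ therefore contributes at most
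$$\mathbb E\big[|D|\eta^{|D|}\big]\le2np\eta\,\big(1-2pq(1-\eta)\big)^{n-3}\le n^{-2.25+o(1)}.$$
If $D=\emptyset$ and $u,v$ are not both isolated, then they are adjacent or have a common neighbor. This has probability at most
$$(p+np^2)(1-2pq)^{n-3}\le n^{-2.8+o(1)}.$$
Summing over all pairs proves $(*)$. ∎

## VI. DISCUSSION

The bound $k-1$ for non-adjacent pairs is optimal for $k\ge6$, but we do not claim this for the other constants. We do not know whether Theorem 1 i) holds with no condition on adjacent pairs. Our necessary and sufficient condition applies within classes i) and ii), and a characterization of all determined graphs, known for $k=3$ [4], remains open for $k\ge4$. It would also be useful to bound the exponent in Corollary 1, and to know how many randomly sampled traces are enough for recovery.
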